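# Order-Optimal Pauli Measurements for Estimating Random Low-Rank Quantum States With Sparse Disturbance

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask which Pauli operators should be measured when the entries of a low-rank density matrix are disturbed. The state has dimension $d$ and a uniformly random range of dimension $r$. Each symmetric pair of entries is disturbed independently with a fixed probability $\delta\in(0,1/2)$, by arbitrary values, and the expectation values are exact. For $r$ up to a small multiple of $(1-2\delta)^2d$, we prove that the convex estimator of Zhang, Cong, Ling, and Li recovers the state exactly, with high probability, from $\mathcal O(d(r+\log d)/(1-2\delta)^2)$ Pauli operators. The operators are taken in complete bit-flip classes indexed by any set of small bias and sufficient size. Against Hermitian disturbances, the order $d(r+\log d)$ is optimal among all nonadaptive linear measurements and all estimators. For $r\le\log d$ and $\delta\ge1/10$, the factor $(1-2\delta)^{-2}$ is optimal too. In contrast, if the Pauli operators are sampled uniformly, every estimator needs order $d^2$ of them.**

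***Index Terms*—Expander graph, Pauli measurement design, quantum state estimation (QSE), robust matrix completion.**

## I. Introduction

A state of $n$ qubits is a $d\times d$ density matrix, where $d=2^n$. If its rank is $r$, then $\mathcal O(rd\log^2d)$ uniformly random Pauli expectation values determine it through a convex program [2]. Zhang, Cong, Ling, and Li [1] studied quantum state estimation (QSE) when some entries of the matrix are disturbed before it is measured. They minimized the $\ell_1$ norm of the disturbance under the quantum state constraints, and proved that their algorithm, I-ADMM, converges to a minimizer. They took uniform sampling and a budget of $\mathcal O(rd\log d)$ measurements from the undisturbed theory. Their experiments used random states with one tenth of the entries disturbed.

Every Pauli expectation value mixes $d$ entries, so a constant density of disturbed entries can affect all of the data. This raises the question studied here. *Which Pauli operators should this estimator be given, and how many measurements does the disturbance really cost?*

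The closest guarantees come from robust principal component analysis [3]. Li [4] recovered a $\mu$-incoherent matrix from $\mathcal O(\mu rd\log^2d)$ random entries when a small constant fraction of them is corrupted; see also [5]. For generic linear measurements, the count in [6] exceeds the number of disturbed entries. The $\ell_1$ fit over the positive semidefinite cone in [11] uses $\mathcal O(r^2d)$ Gaussian rank-one measurements and tolerates corruption of a fraction of order $1/r$ of them.

Without corruption, the optimal count $\mathcal O(\mu rd\log d)$ for completing a worst-case incoherent matrix was reached only recently [7], [8]. For completion on expanders, [9] needs a degree quadratic in $r$. Expanders of degree $\mathcal O(r)$ are generically rigid in dimension $r$ [10], but this provides neither an estimator nor a tolerance to errors. In summary, none of these results corrects a constant fraction of the entries without multiplying $rd$ by a growing factor.

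We answer the question for the random states used in [1], with random error locations of fixed density $\delta\in(0,1/2)$ and rank at most a small multiple of $(1-2\delta)^2d$.

1. If the Pauli operators are taken in complete bit-flip classes that form an expander, the estimator of [1] is exact with $\mathcal O(d(r+\log d))$ measurements. The error values may be complex, unbounded, and chosen with knowledge of everything else.
2. No nonadaptive linear measurement and no estimator achieves a smaller order against Hermitian disturbances.
3. With uniform Pauli sampling, exact recovery needs order $d^2$ measurements, even for real disturbances.

The grouping of the operators is not new. It is the "hybrid method" of [2], proposed there for computational speed and without a recovery guarantee. It also underlies the selective tomography of [12]. Our contribution is to prove that it corrects errors and that it is order-optimal for this purpose. Unlike [3]–[5], [7], and [8], we assume that the range of the matrix is random.

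Section II states the model, Section III describes the two sampling schemes, Section IV gives the results, and Section V concludes. The proofs are in the Appendices.

*Notations:* We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$, and $\|\cdot\|_1$ for the operator (or Euclidean), Frobenius, nuclear, and entrywise $\ell_1$ norms. Superscript H is the conjugate transpose. The entrywise product $\circ$ is applied after matrix products. Matrix spaces are real Euclidean spaces with $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^{\rm H}Y)$. For a set $\Lambda$ of unordered index pairs, $\mathbb H_\Lambda$ is the space of Hermitian matrices supported on $\Lambda$. Logarithms are natural, and $C$ denotes absolute constants that may change from line to line.

## II. QSE With Randomly Located Disturbance

Let $G\in\mathbb C^{d\times r}$ have independent standard complex Gaussian entries. As in [1], the true state is

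$$\rho_0=GG^{\rm H}/\operatorname{tr}(GG^{\rm H}).\tag{1}$$

Let $P$ be the projection onto the range of $G$, and let $P^\perp=I-P$.

Let $\Omega$ contain each unordered pair $\{x,y\}$, with $x=y$ allowed, independently with probability $\delta$ and independently of $G$. We call such a set Bernoulli$(\delta)$. The disturbance $S_0$ is supported on $\Omega$, and the data are $b=\mathcal A(\rho_0+S_0)$ for a linear map $\mathcal A$ with $m$ outputs. The estimator of [1], with weight $\gamma>0$, is

$$\min\ \|\rho\|_*+\gamma\|S\|_1\quad\text{s.t.}\quad\mathcal A(\rho+S)=b,\quad\rho=\rho^{\rm H}\succeq0,\quad\operatorname{tr}\rho=1.\tag{2}$$

We let $S$ range over $\mathbb C^{d\times d}$. The nuclear norm equals one on the feasible set.

In the lower bounds, an estimator is any measurable function of $(\mathcal A,b)$. It *succeeds* on $(\rho_0,\Omega)$ if it returns $\rho_0$ for every $S_0\in\mathbb H_\Omega$.

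## III. Uniform Sampling and Class Sampling

### A. Uniform Sampling

Index the computational basis by $x\in\mathbb F_2^n$. For $a,c\in\mathbb F_2^n$, the normalized Pauli operator $\omega_{a,c}$ maps $|x\rangle$ to $d^{-1/2}i^{a\cdot c}(-1)^{c\cdot x}|x+a\rangle$. Hence

$$\operatorname{tr}(\omega_{a,c}M)=d^{-1/2}\,i^{a\cdot c}\sum_x(-1)^{c\cdot x}M_{x,x+a}.\tag{3}$$

The $d$ operators with a given $a$ form a *bit-flip class*. Up to phases, they measure the Walsh–Hadamard transform of the $d$ entries $M_{x,x+a}$.

Uniform sampling takes $m$ of the $d^2$ operators at random, without replacement. It gives each class about $m/d$ equations, while the class contains about $\delta d$ unknown errors.

### B. Class Sampling

Choose $\mathcal F\subset\mathbb F_2^n\setminus\{0\}$ with $|\mathcal F|=K$, and measure all $\omega_{a,c}$ with $a\in\mathcal F$. Then $m=Kd$. Let $\Gamma$ be the set of edges $\{x,x+a\}$ with $a\in\mathcal F$, and let $B$ be its adjacency matrix. By (3), knowing $\mathcal A(M)$ is equivalent to knowing $B\circ M$.

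Put $B_0=B-(K/d)\mathbf 1\mathbf 1^{\rm T}$. The *bias* of $\mathcal F$ is

$$\lambda=\max_{c\ne0}\Big|\sum_{a\in\mathcal F}(-1)^{a\cdot c}\Big|=\|B_0\|.$$

Random sets have small bias [13]. Indeed, by Hoeffding's inequality a uniformly random $\mathcal F$ of size $K$ has $\lambda\le1+\sqrt{12K\log d}$ with probability at least $1-d^{-4}$.

## IV. Main Results and Recovery Analysis

*Theorem 1:* There are absolute constants $\varepsilon,C_0>0$ with the following property. Let $0\le\delta<1/2$, and use class sampling with any $\mathcal F$ such that

$$K\ge C_0\,\frac{r+\log d}{(1-2\delta)^2},\qquad\lambda\le\varepsilon K.\tag{4}$$

With probability at least $1-d^{-4}$ over $(G,\Omega)$, the following hold for every density matrix $\rho_0$ whose range lies in that of $G$, every $S_0\in\mathbb C^{d\times d}$ supported on $\Omega$, and every $\gamma>0$.

1. The unique solution of (2) is $(\rho_0,B\circ S_0)$.
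2. If instead $b=\mathcal A(\rho_0+S_0+W)$ for an arbitrary matrix $W$, then the state $\hat\rho$ in every solution satisfies
$$\operatorname{tr}(P^\perp\hat\rho)\le\frac{C_0\sqrt{r+\log d}}{(1-2\delta)K}\,\|B\circ W\|_1.$$

*Proof:* See Appendix A. ∎

The theorem places no condition on the eigenvalues of $\rho_0$. Since $K<d$, condition (4) allows ranks up to a small multiple of $(1-2\delta)^2d$ when $d$ is large. A random $\mathcal F$ of the stated size has the required bias with high probability. For a pure state, part 2 bounds one minus the squared fidelity.

*Remark 1:* If $S_0$ is real and $S$ is restricted to real matrices, as in [1], part 1 still holds, because the smaller feasible set contains the optimum. By [1, Th. 1], I-ADMM converges to a minimizer when its positive parameters satisfy $\tau_1<1$ and $\tau_2+\kappa<2$. Theorem 1 identifies the limit as the true state. Moreover, each class can be read from two stabilizer bases [12], so the design uses only $2K$ measurement bases.

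The next result applies to all linear measurements, whether or not they are built from Pauli operators.

*Theorem 2:* Fix $0<\delta<1/2$ and put $q=1-(1-2\delta)^2/(1-\delta)^2$. Let $d$ be sufficiently large in terms of $\delta$, let $1\le r\le d$, and let $\rho_0$ follow (1). Let $\mathcal A$ be a real-linear map from Hermitian matrices to $\mathbb R^m$, chosen independently of $(G,\Omega)$. If some estimator succeeds with probability at least $3/4$, then

$$m\ge\max\Big\{2rd-r^2-1,\ \frac{\delta\,d\log d}{40\log(1/q)}\Big\}.\tag{5}$$

If instead $\delta\ge1/2$, no estimator succeeds with probability above $1/2$, whatever $m$ is.

*Proof:* See Appendix B. ∎

*Remark 2:* For fixed $\delta$ and the ranks allowed by (4), the optimal number of measurements is therefore $\Theta(d(r+\log d))$. For $\delta\ge1/10$ we have $\log(1/q)\le20(1-2\delta)^2$. If also $r\le\log d$, the two bounds differ only by an absolute constant.

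The last result shows that the choice of operators cannot be left to uniform sampling.

*Theorem 3:* Fix $0<\delta<1/2$ and $\eta>0$. Let $\rho_0$ follow (1), sample $m\le\eta d^2$ Pauli operators uniformly, and let $d\to\infty$.

1. If $\eta<2\delta$, every estimator succeeds with probability at most $1/2+o(1)$. This holds even if it only has to handle real symmetric disturbances.
2. Suppose that $\eta<\delta$ and that $S_0$ is real symmetric with independent nondegenerate Gaussian values on $\Omega$. Then every estimator returns $\rho_0$ with probability $o(1)$, even if it is told $\Omega$.

*Proof:* See Appendix C. ∎

*Remark 3:* Theorem 3 concerns exact recovery in large dimension. It does not conflict with the five-qubit experiments of [1], which reach high accuracy at a sampling rate of $0.3$. It shows that the uniform sampling rate needed for exact recovery cannot tend to zero as qubits are added. With class sampling, the rate is $\mathcal O((r+n)/2^n)$.

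## V. Conclusion

For random low-rank states and randomly located Hermitian disturbances of any fixed density in $(0,1/2)$, we determined the order of the number of nonadaptive linear measurements needed for exact recovery. Pauli operators taken in bit-flip classes attain it with the convex estimator of [1], while uniformly sampled Pauli operators save only a constant factor over full tomography. The constants in Theorem 1 are large and have not been optimized. The $d\log d$ lower bound uses complex disturbances and is not claimed for real ones.

## Appendix A: Proof of Theorem 1

We construct a dual certificate supported on $\Gamma$. To correct errors, it must have bounded entries as well as a spectral gap, and bounding the entries by a union bound would lose a logarithm. We therefore clip the entries and repair the result iteratively, an idea taken from the computation of Kashin representations [17]. Every iterate is shown to be an equivariant Lipschitz function of the Gaussian data, with a constant that does not grow. This removes the need for fresh samples.

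There are four steps. Step 1 bounds two random operators, Step 2 treats equivariant Lipschitz maps, Step 3 builds the certificate, and Step 4 handles the disturbance.

Put $R=r+\lceil\log d\rceil$. The constants $C$ do not depend on $\varepsilon$. We first fix $\varepsilon$ small enough for the finitely many inequalities below and then take $C_0$ large. In particular, $R\le\varepsilon^8K$ and $K<d$.

Call an event *rare* if its probability is at most $e^{-20R}$. By Markov's inequality, a variable of $L^R$ norm at most $z$ exceeds $Cz$ only on a rare event.

A standard Gaussian in a Euclidean space has covariance $I/2$, so $G$ is standard. Let $\Xi$ be an independent standard Gaussian in $\mathbb H_\Gamma$, and put $w=(G,\Xi)$. We use the following known facts.

- **(F1)** An $s$-Lipschitz real function of a standard Gaussian deviates from its mean by more than $su$ with probability at most $2e^{-u^2}$. With the same exceptional probability, a $k\times r$ standard Gaussian matrix $A$ satisfies $|\|Av\|-\sqrt k|\le C(\sqrt r+u)$ for all unit vectors $v$ [14].
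- **(F2)** Let $f$ be an integrable, locally Lipschitz map into a finite-dimensional normed space, and let $w'$ be an independent copy of $w$. Then $\|f(w)-\mathbb Ef\|_{L^R}\le\frac\pi2\|Df(w)w'\|_{L^R}$. This is the Maurey–Pisier inequality [15].
- **(F3)** Let $T$ be linear with $\|T\|\le s$, and let $\nu$ be a seminorm. Then $\|\nu(Tw')\|_{L^R}\le s\|\nu(w'')\|_{L^R}$, where $w'$ and $w''$ are standard in the domain and target. This follows by adding an independent Gaussian and applying Jensen's inequality.
- **(F4)** Consider a $d\times d$ matrix with independent centered real Gaussian entries of variance at most one, with at most $K$ nonzero entries in each row and column. Its expected norm is at most $C(\sqrt K+\sqrt{\log d})$ [16]. Applying this and (F1) to the real and imaginary triangular parts shows that $\|\Xi\|$ has $L^R$ norm at most $C\sqrt K$.

**Step 1: Two moment bounds.**

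*Lemma 1:* Let $G'$ be an independent copy of $G$. Each of

$$\|B_0\circ GG^{\rm H}\|,\qquad\sup_{\|V\|_F=1}\|(B_0\circ GV^{\rm H})G\|_F,\qquad\|B_0\circ G'G^{\rm H}\|\tag{6}$$

has $L^R$ norm at most $C\varepsilon K$.

*Proof:* The third bound follows from the first by polarization.

Let $g_x$ be row $x$ of $G$, and put $z_x=g_x^{\rm H}$ and $E_x=z_xz_x^{\rm H}-I_r$. The first two quantities are the norms of the block matrices $Q$ with blocks $B_0(x,y)z_x^{\rm H}z_y$ and $B_0(x,y)z_yz_x^{\rm T}$, respectively. In both cases,

$$Q^{\rm H}Q=\Psi^{\rm H}\mathbb B(I+E)\mathbb B\Psi,\qquad\mathbb B=B_0\otimes I.$$

In the first case, $\Psi=\bigoplus_xz_x$ and $E=\bigoplus_xE_x$. In the second, $\Psi=\bigoplus_x(I_r\otimes z_x)$ and $E=\bigoplus_x(E_x^{\rm T}\otimes I_r)$. Since $\|\Psi^{\rm H}\mathbb B^2\Psi\|=\|\mathbb B\Psi\Psi^{\rm H}\mathbb B\|$, we obtain

$$\|Q\|^2\le\lambda^2+\|N_1\|+\|N_2\|,\tag{7}$$

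where $N_1=(B_0\otimes I_r)(\bigoplus_xE_x)(B_0\otimes I_r)$ and $N_2=\Psi^{\rm H}\mathbb BE\mathbb B\Psi$ are Hermitian.

Both $\operatorname{tr}(N_1/K)^{2R}$ and $\operatorname{tr}N_2^{2R}$ have the form

$$\sum_{x_1,\dots,x_p}\ \prod_{i=1}^pM(x_i,x_{i+1})\ \operatorname{tr}_\beta(A_1,\dots,A_p),\qquad x_{p+1}=x_1,\tag{8}$$

with $(M,p)=(B_0^2/K,2R)$ and $(M,p)=(B_0,4R)$, respectively. The symbols have the following meaning.

- The permutation $\beta$ has at most two cycles, and $\operatorname{tr}_\beta$ multiplies the traces of the products along these cycles. Two cycles occur for $N_2$ in the second case, one for each tensor factor. The transposes only reverse one of them.
- We have $A_i=E_{x_i}$ on a set $\mathcal I$ of at least $p/2$ positions, and $A_i=z_{x_i}z_{x_i}^{\rm H}$ elsewhere.

Write $\#\pi$ for the number of cycles of a permutation $\pi$. By the complex Wick formula, $\mathbb E\operatorname{tr}_\beta=\sum_\pi r^{\#(\beta\pi)}$. The sum runs over the permutations with $x_{\pi(i)}=x_i$ for all $i$ and with no fixed point in $\mathcal I$. The last restriction comes from the centering of $E_x$, and it forces $\#\pi\le3p/4$.

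Both matrices $M$ are symmetric, with entries of modulus at most one and absolute row sums at most $2K$. Fix $\pi$ and choose the indices in order of first appearance. This shows that the sum of $\prod_i|M(x_i,x_{i+1})|$ over the compatible indices is at most $d(2K)^{\#\pi}$. Hence the expectation of (8) is at most

$$d\,(2K/R)^{3p/4}\sum_{\text{all }\pi}R^{\#\pi+\#(\beta\pi)}.$$

As in [16], we compare with a small dense matrix. By the Wick formula, the last sum is $\mathbb E\operatorname{tr}_\beta(\Sigma,\dots,\Sigma)$, where $\Sigma=ZZ^{\rm H}$ and $Z$ is an $R\times R$ standard Gaussian matrix. By (F1), this is at most $R^2\,\mathbb E\|\Sigma\|^p\le R^2(CR)^p$.

Since $dR^2\le C^p$, the expectation of (8) is at most $(CK^{3/4}R^{1/4})^p\le(C\varepsilon^2K)^p$. Thus $\|N_1\|$ and $\|N_2\|$ have $L^{2R}$ norm at most $C\varepsilon^2K^2$, and (7) gives the claim. ∎

**Step 2: Equivariant Lipschitz maps.**

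For $V\in\mathbb C^{d\times r}$ with rows $v_x$, let $V_{[x]}$ consist of the $K$ rows indexed by the neighbors of $x$. Put $\ell(V)=K^{-1/2}\max_x\|V_{[x]}\|$. For $V'\in\mathbb C^{d\times r}$ and $X\in\mathbb H_\Gamma$,

$$\|V\|\le\sqrt d\,\ell(V),\quad\|B\circ V'V^{\rm H}\|_F\le\sqrt K\,\ell(V)\|V'\|_F,\quad\|XV\|_F\le\sqrt K\,\ell(V)\|X\|_F.\tag{9}$$

The first inequality follows from $KV^{\rm H}V=\sum_xV_{[x]}^{\rm H}V_{[x]}$. The other two hold row by row.

Let $\Pi$ be a product of a diagonal unitary matrix and a translation $|x\rangle\mapsto|x+a\rangle$, and let $U$ be an $r\times r$ unitary matrix. These pairs form a compact group. It acts isometrically by $V\mapsto\Pi VU^{\rm H}$ on $\mathbb C^{d\times r}$ and by $X\mapsto\Pi X\Pi^{\rm H}$ on $\mathbb H_\Gamma$, and it preserves the law of $w$. A map is *equivariant* if it commutes with this action.

*Lemma 2:* Let $\mathcal E$ be a closed invariant set of values of $w$.

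1. Let $X:\mathcal E\to\mathbb H_\Gamma$ be equivariant and $s$-Lipschitz. Then $\|X\|\le Cs\sqrt K$ on $\mathcal E$, outside a rare event.
2. Let $V:\mathcal E\to\mathbb C^{d\times r}$ be equivariant and $s$-Lipschitz, with $\|V\|_F\le\sigma\sqrt{dr}$. Then on $\mathcal E$, outside three rare events,
$$\max_x\|v_x\|\le C(\sigma+s)\sqrt R,\qquad\ell(V)\le C(\sigma+\varepsilon s),\qquad\|B\circ VG^{\rm H}\|\le C(\sigma+\varepsilon s)K.$$

*Proof:* Extend each map to the whole space by Kirszbraun's theorem. In part 2, project the extension onto the Frobenius ball of radius $\sigma\sqrt{dr}$. Then average over the group to restore equivariance. These operations preserve the values on $\mathcal E$ and the Lipschitz bound, and the averaged $V$ stays in the ball. It suffices to bound $L^R$ norms for the extended maps.

For part 1, $\mathbb EX$ commutes with all diagonal unitaries and has zero diagonal, so $\mathbb EX=0$. Now apply (F2)–(F4).

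For part 2, $\mathbb E\,v_x^{\rm H}v_x$ does not depend on $x$ and commutes with every $U$. It therefore equals $\sigma_0^2I_r$ for some $\sigma_0\le\sigma$. Thus $\mathbb E\|v_x\|\le\sigma\sqrt r$, and $\mathbb E\|V_{[x]}u\|\le\sigma\sqrt K$ for each unit vector $u$. Both quantities are $s$-Lipschitz in $w$. Apply (F1) with a union bound over $x$ and over a $1/2$-net of at most $5^{2r}$ vectors $u$. This gives the first bound, and also

$$\|\ell(V)\|_{L^R}\le2\sigma+Cs\sqrt{R/K}\le C(\sigma+\varepsilon s).\tag{10}$$

For the last bound, put $f=B_0\circ VG^{\rm H}$. By equivariance, $\mathbb Ef$ is diagonal. Its entries have modulus at most $(K/d)\sigma r\le\sigma K$. With $w'=(G',\Xi')$,

$$Df(w)w'=B_0\circ(DV(w)w')G^{\rm H}+B\circ VG'^{\rm H}-(K/d)VG'^{\rm H}.$$

Apply (F3) to the first term conditionally on $w$, and then use Lemma 1. The $L^R$ norm of this term is at most $C\varepsilon sK$.

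By (9), the map $G'\mapsto B\circ VG'^{\rm H}$ has norm at most $\sqrt K\,\ell(V)$, with target $\mathbb H_\Gamma\oplus i\mathbb H_\Gamma$. By (F3) and (F4), the second term has conditional $L^R$ norm at most $CK\ell(V)$. The third term obeys the same bound by (9) and (F1).

Now (F2) and (10) give $\|f\|_{L^R}\le C(\sigma+\varepsilon s)K$. Finally, $B\circ VG^{\rm H}=f+(K/d)VG^{\rm H}$. The proof of (10) also works in $L^{2R}$, so (9), (F1), and the Cauchy–Schwarz inequality give the same bound for the last term. ∎

**Step 3: A certificate with bounded entries.**

Let $\mathcal E_0$ be the closed invariant set on which the following hold, with a suitable $C$.

- (a) For all $x$, we have $\|g_x\|\le C\sqrt R$ and $\|G_{[x]}^{\rm H}G_{[x]}-KI\|\le C\varepsilon K$.
- (b) Every matrix formed by at most $\varepsilon^3K$ rows of some $G_{[x]}$ has norm at most $C\varepsilon\sqrt K$.
- (c) The first two quantities in (6) are at most $C\varepsilon K$, and $\|\Xi\|\le C\sqrt K$.

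By (F1), (F4), and Lemma 1, six rare events cover the complement of $\mathcal E_0$. For (b), the union bound runs over at most $d\exp(\varepsilon^3K\log(e/\varepsilon^3))\le\exp(C\varepsilon^2K)$ sets of rows. On $\mathcal E_0$, the matrix $G$ has rank $r$ and $\ell(G)^2\le2$.

Define the real-linear maps

$$\mathcal T_GV=B\circ(VG^{\rm H}+GV^{\rm H}),\qquad\mathcal S_GV=\frac{G(G^{\rm H}V-V^{\rm H}G)}{2d},\qquad\mathcal LV=\frac{(\mathcal T_GV)G}K+\mathcal S_GV.$$

Row $x$ of $(B\circ VG^{\rm H})G$ is $v_xG_{[x]}^{\rm H}G_{[x]}$. Also, $(B\circ GV^{\rm H})G=(B_0\circ GV^{\rm H})G+(K/d)GV^{\rm H}G$. By (a) and (c), $\mathcal L$ is therefore within $C\varepsilon$ in operator norm of

$$V\mapsto V+\frac{G(G^{\rm H}V+V^{\rm H}G)}{2d}.$$

This map is self-adjoint with spectrum in $[1,3]$. Hence, on $\mathcal E_0$,

$$\|I-\mathcal L/2\|\le1/2+C\varepsilon,\qquad\|\mathcal LV\|_F\ge\|V\|_F/2.\tag{11}$$

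Put $t=\varepsilon^{-2}\sqrt R$. Let $\operatorname{shrink}_t(z)=\max\{|z|-t,0\}\,z/|z|$ act entrywise. It is 1-Lipschitz and vanishes for $|z|\le t$. For a pair $(w,V)$, define

$$\begin{aligned}M&=B\circ GG^{\rm H}+\mathcal T_GV,&X&=\operatorname{shrink}_t(M),&Y&=M-X+\varepsilon\sqrt K\,\Xi,\\ \Phi&=YG/K-G+\mathcal S_GV,&V^+&=V-\Phi/2.\end{aligned}$$

The entries of $M-X$ have modulus at most $t$. We will iterate $V\mapsto V^+$ to reach $YG=KG$. Call $(w,V)$ *regular* if $w\in\mathcal E_0$ and

$$\max_x\|v_x\|\le\varepsilon^{-1/3}\sqrt R,\qquad\ell(V)\le\varepsilon^{1/3},\qquad\|\mathcal T_GV\|\le\varepsilon^{1/3}K.$$

*Lemma 3:* Any two regular pairs $(w,V)$ and $(w',V')$ satisfy

$$\|X-X'\|_F\le C\sqrt K\big(\varepsilon\|V-V'\|_F+\varepsilon^{1/3}\|w-w'\|\big),\tag{12}$$

$$\|V^+\|_F\le\tfrac23\|V\|_F+C\varepsilon\sqrt{dr}.\tag{13}$$

If also $\|X'\|\le K/8$, then

$$\|V^+-V'^+\|_F\le\tfrac23\|V-V'\|_F+C\|w-w'\|.\tag{14}$$

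*Proof:* On the neighbors of $x$, row $x$ of $M$ equals $(g_x+v_x)G_{[x]}^{\rm H}+g_xV_{[x]}^{\rm H}$. Its squared norm is at most $C\varepsilon^{-2/3}KR$. So at most $C\varepsilon^{10/3}K\le\varepsilon^3K/2$ of its entries exceed $t$ in modulus.

Let $B_1$ be the indicator matrix of the union of the supports of $X$ and $X'$. It is symmetric, is supported on $\Gamma$, and has at most $\varepsilon^3K$ ones in each row. By (b), every $A\in\mathbb C^{d\times r}$ satisfies

$$\|B_1\circ AG^{\rm H}\|_F=\|B_1\circ GA^{\rm H}\|_F\le C\varepsilon\sqrt K\|A\|_F,\tag{15}$$

and the same holds for $G'$. With $\dot G=G-G'$ and $\dot V=V-V'$,

$$M-M'=B\circ(\dot GG^{\rm H}+G'\dot G^{\rm H})+\mathcal T_G\dot V+\mathcal T_{\dot G}V'.\tag{16}$$

We have $\|X-X'\|_F\le\|B_1\circ(M-M')\|_F$. Apply (15) to the first two terms of (16) and (9) to the last. This proves (12).

By (15), we also have $\|X\|_F\le C\varepsilon\sqrt K(\|G\|_F+\|V\|_F)$. Write $\Phi=\Phi_0+\mathcal LV-XG/K$, where

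$$\Phi_0=(B\circ GG^{\rm H}+\varepsilon\sqrt K\,\Xi)G/K-G.$$

By (a) and (c), $\|\Phi_0\|_F\le C\varepsilon\|G\|_F\le C\varepsilon\sqrt{dr}$. Now (9) and (11) give (13).

Finally, (9), (12), and (16) show that $Y-Y'-\mathcal T_G\dot V$ lies in $\mathbb H_\Gamma$ and has Frobenius norm at most $C\sqrt K(\|w-w'\|+\varepsilon\|\dot V\|_F)$. If $\|X'\|\le K/8$, then (c) and regularity give $\|Y'\|\le CK$. By (9), $\|\mathcal S_GV'-\mathcal S_{G'}V'\|_F\le C\|\dot G\|_F$. Using $YG-Y'G'=(Y-Y')G+Y'\dot G$ and (9), we obtain

$$\|\Phi-\Phi'-\mathcal L\dot V\|_F\le C\|w-w'\|+C\varepsilon\|\dot V\|_F.$$

Together with (11), this proves (14). ∎

Set $V_0=0$ and $V_{j+1}=V_j^+$, and write $X_j,Y_j,\Phi_j$ for the associated matrices. All are continuous equivariant functions of $w$. Define the closed invariant sets

$$\mathcal E_{j+1}=\{w\in\mathcal E_j:\ (w,V_j)\text{ is regular and }\|X_j\|\le K/8\}.$$

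Put $s=\varepsilon^{-1/4}$ and $\sigma=\varepsilon^{1/2}$. We claim that, on $\mathcal E_j$, the map $V_j$ is $s$-Lipschitz and satisfies $\|V_j\|_F\le\sigma\sqrt{dr}$. We also claim that four rare events cover $\mathcal E_j\setminus\mathcal E_{j+1}$.

The first claim is clear for $j=0$. Suppose that it holds for $j$. By part 2 of Lemma 2, $(w,V_j)$ is regular on $\mathcal E_j$ outside three rare events. On the closed invariant subset of $\mathcal E_j$ where it is regular, (12) shows that $X_j$ is $C\varepsilon^{1/3}\sqrt K$-Lipschitz. Part 1 of Lemma 2 then gives $\|X_j\|\le C\varepsilon^{1/3}K\le K/8$ outside one more rare event. This is the second claim. On $\mathcal E_{j+1}$, inequalities (13) and (14) give the first claim for $j+1$, because $\frac23\sigma+C\varepsilon\le\sigma$ and $\frac23s+C\le s$.

Let $J=20R$. The complement of $\mathcal E_{J+1}$ has probability at most $(80R+10)e^{-20R}\le e^{-8R}$. Fix $w\in\mathcal E_{J+1}$. Applying (14) with $w'=w$ to successive iterates gives

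$$\|\Phi_J\|_F=2\|V_{J+1}-V_J\|_F\le2(2/3)^J\sqrt{dr}\le2de^{-8R}.$$

We remove this residual by a linear correction. The space $\mathbb V=\{V:G^{\rm H}V\text{ is Hermitian}\}$ is the orthogonal complement of $\{GA:A^{\rm H}=-A\}$. The map $\mathcal S_G$ vanishes on $\mathbb V$, and by (11) $\mathcal L$ maps $\mathbb V$ bijectively onto itself. The projection of $\Phi_J$ onto $\mathbb V$ is $Y_JG/K-G$. So there is $V_*\in\mathbb V$ with

$$\mathcal LV_*=G-Y_JG/K,\qquad\|V_*\|_F\le2\|\Phi_J\|_F.$$

By (9), $\|\mathcal T_GV_*\|_F\le12d^{3/2}e^{-8R}\le1$. The matrix $Y_*=Y_J+\mathcal T_GV_*\in\mathbb H_\Gamma$ therefore satisfies

$$Y_*G=KG,\qquad\Big\|Y_*-\frac KdGG^{\rm H}\Big\|\le\frac K2,\qquad\max_{x,y}\big|(Y_*-\varepsilon\sqrt K\,\Xi)_{xy}\big|\le2t.\tag{17}$$

For the middle inequality, the difference is $B_0\circ GG^{\rm H}+\mathcal T_GV_J-X_J+\varepsilon\sqrt K\,\Xi+\mathcal T_GV_*$. Its norm is at most $C\varepsilon^{1/3}K+K/8+1$.

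Consider the cone $\mathcal K=\{\Delta=\Delta^{\rm H}:\operatorname{tr}\Delta=0,\ P^\perp\Delta P^\perp\succeq0\}$. For $\Delta\in\mathcal K$, the first two parts of (17) give

$$\langle Y_*,\Delta\rangle=\langle Y_*-KI,P^\perp\Delta P^\perp\rangle\le-\tfrac K2\operatorname{tr}(P^\perp\Delta).$$

With the third part, we conclude that on $\mathcal E_{J+1}$,

$$\varepsilon\sqrt K\,\langle\Xi,\Delta\rangle+\tfrac K2\operatorname{tr}(P^\perp\Delta)\le2t\,\|B\circ\Delta\|_1\qquad\text{for all }\Delta\in\mathcal K.\tag{18}$$

**Step 4: Arbitrary error values.**

By Markov's inequality, all $G$ outside a set of probability $e^{-4R}$ satisfy $\Pr(w\notin\mathcal E_{J+1}\mid G)\le e^{-4R}$. Fix such a $G$. There is a $\Xi$ for which both $(G,\Xi)$ and $(G,-\Xi)$ lie in $\mathcal E_{J+1}$. So (11) holds, and averaging (18) over the two signs gives

$$\operatorname{tr}(P^\perp\Delta)\le(4t/K)\|B\circ\Delta\|_1\qquad\text{for all }\Delta\in\mathcal K.\tag{19}$$

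Define

$$\mathcal D=\{B\circ\Delta:\Delta\in\mathcal K,\ \|B\circ\Delta\|_1\le1\},\qquad h(\Xi)=\sup_{D\in\mathcal D}\langle\Xi,D\rangle,\qquad\chi=2\varepsilon^{-3}\sqrt{R/K}.$$

By (18), $\Pr(h>\chi)\le e^{-4R}$. The variable $\langle\Xi,D\rangle$ is centered Gaussian with variance $\sum_{e\in\Gamma}|D_e|^2$. A real $\mathcal N(0,1)$ variable exceeds $\sqrt R$ with probability greater than $e^{-4R}$. Therefore

$$\sum_{e\in\Gamma}|D_e|^2\le\chi^2/R\qquad\text{for all }D\in\mathcal D.\tag{20}$$

Thus $h$ is $C\chi/\sqrt R$-Lipschitz, and (F1) gives $\mathbb Eh\le C\chi$.

Let $\xi_e$ be the indicator of $e\in\Omega$, and put $\Upsilon=\sup_{D\in\mathcal D}\sum_e(\xi_e-\delta)|D_e|$. Let $\zeta_e$ be independent real $\mathcal N(0,1)$ variables. Symmetrization and contraction, followed by the Sudakov–Fernique inequality [14], give

$$\mathbb E\Upsilon\le C\,\mathbb E\sup_{D\in\mathcal D}\sum_e\zeta_e|D_e|\le C\,\mathbb Eh\le C\chi.$$

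The middle inequality uses $\big||D_e|-|D'_e|\big|\le|D_e-D'_e|$.

By (20), $\Upsilon$ is a convex $\chi/\sqrt R$-Lipschitz function of $(\xi_e)$. Talagrand's concentration inequality for convex Lipschitz functions of independent bounded variables [14] gives $\Upsilon\le C\chi$ with probability at least $1-e^{-4R}$. For large $C_0$, this implies $2\Upsilon\le(1-2\delta)/4$. Writing $D_\Omega$ for the restriction of $D$ to $\Omega$, we obtain

$$\|D_{\Omega^c}\|_1-\|D_\Omega\|_1\ge\frac{1-2\delta}2\|D\|_1\qquad\text{for all }D=B\circ\Delta,\ \Delta\in\mathcal K.\tag{21}$$

The total exceptional probability is at most $2e^{-4R}\le d^{-4}$.

Let $(\hat\rho,\hat S)$ solve (2) with $b=\mathcal A(\rho_0+S_0+W)$. Then $\Delta=\hat\rho-\rho_0$ lies in $\mathcal K$. With $D=B\circ\Delta$, optimality forces $\hat S=B\circ(S_0+W)-D$. Comparison with the feasible pair $(\rho_0,B\circ(S_0+W))$ gives

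$$\|D_{\Omega^c}\|_1-\|D_\Omega\|_1\le2\|B\circ W\|_1.$$

By (21), $\|D\|_1\le4\|B\circ W\|_1/(1-2\delta)$. Now (19) proves part 2.

If $W=0$, then $D=0$ and $P^\perp\Delta P^\perp=0$. Hence $\Delta=VG^{\rm H}+GV^{\rm H}$ for some $V$. We may take $V\in\mathbb V$, since its component orthogonal to $\mathbb V$ contributes nothing. Then $\mathcal LV=DG/K=0$, and (11) gives $V=0$. This proves part 1. ∎

## Appendix B: Proof of Theorem 2

By averaging, we may take $\mathcal A$ to be deterministic. There are three steps: a coupling principle, a dimension count, and the $d\log d$ bound.

**Step 1: Coupling.** Let $(\rho_0,\Omega)$ and $(\rho',\Omega')$ both have the law of Section II. Suppose that, with probability at least $1-\beta$,

$$\rho'\ne\rho_0\quad\text{and}\quad\mathcal A(\rho'-\rho_0)\in\mathcal A(\mathbb H_{\Omega\cup\Omega'}).\tag{22}$$

On this event, $\mathcal A(\rho_0+S)=\mathcal A(\rho'+S')$ for some $S\in\mathbb H_\Omega$ and $S'\in\mathbb H_{\Omega'}$. No estimator succeeds on both instances, so its success probability is at most $(1+\beta)/2$.

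If $\delta\ge1/2$, we can make $\Omega\cup\Omega'$ contain all pairs and take $\rho'$ to be an independent copy of $\rho_0$. This proves the last assertion of the theorem.

**Step 2: Dimension.** The states of rank $r$ form a connected real-analytic manifold of dimension $2rd-r^2-1$, on which (1) has a density. Suppose that $m$ is smaller than this dimension. Outside a null set, $\mathcal A$ restricted to the manifold has constant rank. It is then locally a coordinate projection with fibers of positive dimension. By Fubini's theorem, every measurable set on which it is injective is null. The states recovered correctly when $S_0=0$ form such a set, so the success probability is zero.

**Step 3: Hiding one sign.** Suppose that $1\le m<\delta d\log d/(40\log(1/q))$.

Independently for each pair, place it in $\Lambda_1$ with probability $\delta/2$, in $\Lambda_2$ with probability $\delta/2$, and otherwise in neither. Put $\Lambda=\Lambda_1\cup\Lambda_2$. Call a pair $e$ *informative* if

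$$\mathcal A(\mathbb H_{\{e\}})\not\subset\mathcal A(\mathbb H_{\Lambda\setminus\{e\}}).$$

At most $m$ pairs of $\Lambda$ are informative, because adding them one at a time raises the dimension of the image each time. Whether $e$ is informative is independent of whether $e\in\Lambda$. So the expected number of informative pairs is at most $m/\delta$. This count is a form of the area theorem for erasure codes [18].

Call $\{x,y\}$ *live* if it is informative, lies outside $\Lambda$, and has $x\ne y$. With probability at least $0.9$, there are at most $10m/\delta$ live pairs. Assume this, and put $k=\lceil20m/(\delta d)\rceil$. At least $d/2$ vertices meet at most $2k$ live pairs each. Among them, we can greedily choose at least $d/(4k+2)$ vertices, no two of which form a live pair. The sets of live pairs at these vertices are disjoint.

Put $\delta'=\delta/(2-2\delta)$, so that $4\delta'(1-\delta')=q$. Give every pair an independent Bernoulli$(\delta')$ bit, and let $\Theta$ be the set of pairs with bit one. Then $\Omega=\Lambda_1\cup(\Theta\setminus\Lambda)$ is Bernoulli$(\delta)$.

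At each chosen vertex, list the bits of its live pairs and pad the list to length $2k$ with independent Bernoulli$(\delta')$ bits. Call the vertex *balanced* if exactly $k$ of these bits are one. The vertices are balanced independently, each with probability

$$\binom{2k}k\Big(\frac q4\Big)^k\ge\frac{q^k}{2k+1}\ge\frac{q\,d^{-1/2}}{2k+1},$$

because $k\le1+\log d/(2\log(1/q))$. Hence a balanced vertex exists with conditional probability $1-o(1)$.

Let $x$ be the first balanced vertex, and complement all bits in its list. Given $(\Lambda_1,\Lambda_2)$, this operation is a measure-preserving involution on the bits. Call the resulting set $\Theta'$, and put $\Omega'=\Lambda_2\cup(\Theta'\setminus\Lambda)$. Obtain $\rho'$ from (1) by changing the sign of row $x$ of $G$. If any stage of the construction fails, put $\Theta'=\Theta$ and $\rho'=\rho_0$. Then $(\rho',\Omega')$ has the same law as $(\rho_0,\Omega)$.

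When $x$ exists, $\rho'-\rho_0$ is almost surely nonzero and is supported on the pairs $\{x,y\}$ with $y\ne x$. Each live pair of this form lies in $\Omega\cup\Omega'$. Each other pair $e$ of this form satisfies $\mathcal A(\mathbb H_{\{e\}})\subset\mathcal A(\mathbb H_\Lambda)$, and $\Lambda\subset\Omega\cup\Omega'$. Thus (22) holds with probability at least $0.9-o(1)$. By Step 1, the success probability is at most $0.55+o(1)<3/4$. ∎

## Appendix C: Proof of Theorem 3

We first show that a real disturbance can imitate the data of every real symmetric matrix. We then exhibit equally likely states whose differences are real.

**Step 1: Surjectivity.** We need a rank estimate of the kind studied in [19]. Its proof combines the limiting spectral law of [20], rederived below, with the uncertainty principle of [22].

*Lemma 4:* Fix $0<\eta'<\theta<1$, and let $\mathsf H$ be an $N\times N$ orthogonal matrix with entries $\pm N^{-1/2}$. Keep each row with probability $\eta'$ and each column with probability $\theta$, all independently. For large $N$, the submatrix has full row rank with probability at least $1-e^{-c\sqrt N}$, where $c=c(\eta',\theta)>0$.

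*Proof:* For index sets $I,T$, let $\nu(I,T)$ be the dimension of the space of vectors $f$ such that $f$ is supported on $T$ and $\mathsf Hf$ is supported on $I$. Full row rank means that $\nu=0$ when $I$ is the set of kept rows and $T$ is the set of discarded columns.

Choose $\tau>0$ such that $p_1=e^\tau\eta'$ and $p_2=e^\tau(1-\theta)$ sum to one. Start with random sets $I,T$ of densities $p_1,p_2$, and delete each element at rate one for time $\tau$. The final sets have the required law.

We first bound the initial dimension $\nu_0$. Let $P_1=\mathsf H^{\rm T}P_I\mathsf H$ and $P_2=P_T$, where $P_I,P_T$ are coordinate projections. In the expansion of $\mathbb E\operatorname{tr}[(P_1-p_1)(P_2-p_2)]^j$, a term vanishes unless every row index and every column index is repeated. There are $\mathcal O_j(N^j)$ remaining terms, each of size at most $N^{-j}$. The normalized traces therefore tend to zero, so the expected joint moments tend to those of free projections with traces $p_1,p_2$.

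The intersection of such free projections has trace $\max\{p_1+p_2-1,0\}=0$ [21]. Since $\nu_0\le\operatorname{tr}(P_1P_2)^j$ for every $j$, we get $\mathbb E\nu_0=o(N)$. Changing one membership changes $\nu_0$ by at most one. The bounded differences inequality then gives $\nu_0\le\tau^2N/16$, except with probability exponentially small in $N$.

Suppose that the current dimension is $\nu\ge1$. Let $T_1$ and $I_1$ be the unions of the supports of the admissible vectors $f$ and $\mathsf Hf$. Then

$$\nu\le\operatorname{tr}(P_{T_1}\mathsf H^{\rm T}P_{I_1}\mathsf H)=|T_1||I_1|/N.$$

Deleting an element of $T_1$ or $I_1$ lowers $\nu$ by one, so $\nu$ drops at rate at least $2\sqrt{\nu N}$. On the above event, the time $\tau_*$ needed to reach zero satisfies, given the initial sets,

$$\mathbb Ee^{\sqrt N\tau_*}\le\prod_{\nu=1}^{\nu_0}\Big(1-\frac1{2\sqrt\nu}\Big)^{-1}\le e^{2\sqrt{\nu_0}}\le e^{\tau\sqrt N/2}.$$

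Thus $\tau_*>\tau$ has conditional probability at most $e^{-\tau\sqrt N/2}$. ∎

For real symmetric $M$, the value (3) vanishes when $a\cdot c$ is odd. For each $a\ne0$, the remaining values are, up to nonzero factors, a Walsh–Hadamard transform of order $d/2$ of the entries on the pairs $\{x,x+a\}$. For $a=0$, the transform has order $d$.

Fix $\eta<\eta'<\theta<1$. With probability $1-o(1)$, the sampled operators can be coupled inside a Bernoulli$(\eta')$ set. Apply Lemma 4 to each of the $d$ transforms. For an independent Bernoulli$(\theta)$ set $\Lambda$, we conclude that with probability $1-o(1)$,

$$\mathcal A(\text{real symmetric matrices})=\mathcal A(\text{real symmetric matrices supported on }\Lambda).\tag{23}$$

**Step 2: States with real differences.** Write the first column of $G$ as $u+iv$, and take the QR decomposition $[u\ v]=QT$ with positive diagonal. The orthonormal frame $Q$ is uniform and independent of $T$. Replace $Q$ by $QO_\phi$, where $O_\phi$ is the planar rotation by $\phi$, and let $\rho_\phi$ be the resulting state (1). Each $\rho_\phi$ has the law of $\rho_0$.

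The rotation preserves $\|u\|^2+\|v\|^2$ and $vu^{\rm T}-uv^{\rm T}$. Hence $\rho_\phi-\rho_0$ is real symmetric. Almost surely $TT^{\rm T}$ is not scalar, so the states $\rho_\phi$ with $0\le\phi<\pi$ are distinct.

For part 1, take $\rho'=\rho_{\pi/2}$ and couple $\Omega,\Omega'$ to be disjoint. Their union is Bernoulli$(2\delta)$. By (23), the event (22) holds with real symmetric disturbances and with probability $1-o(1)$. Step 1 of Appendix B gives the claim.

For part 2, condition on $\mathcal A$ and $\Omega$ such that (23) holds with $\Lambda=\Omega$, and fix $G$. The data laws under the states $\rho_\phi$ are all equivalent to Lebesgue measure on one affine space. The sets of data on which the estimator returns the different $\rho_\phi$ are disjoint, so only countably many of them have positive measure. The probability of exact recovery, averaged over $\phi$ and $G$, is therefore zero. This average equals the probability of recovering $\rho_0$, since every $\rho_\phi$ has the same law. ∎

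## References

[1] J. Zhang, S. Cong, Q. Ling, and K. Li, "An efficient and fast quantum state estimator with sparse disturbance," *IEEE Trans. Cybern.*, doi: 10.1109/TCYB.2018.2828498.

[2] D. Gross, Y.-K. Liu, S. T. Flammia, S. Becker, and J. Eisert, "Quantum state tomography via compressed sensing," *Phys. Rev. Lett.*, vol. 105, Art. no. 150401, 2010.

[3] E. J. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?" *J. ACM*, vol. 58, no. 3, 2011.

[4] X. Li, "Compressed sensing and matrix completion with constant proportion of corruptions," *Constr. Approx.*, vol. 37, 2013.

[5] Y. Chen, A. Jalali, S. Sanghavi, and C. Caramanis, "Low-rank matrix recovery from errors and erasures," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[6] J. Wright, A. Ganesh, K. Min, and Y. Ma, "Compressive principal component pursuit," *Inf. Inference*, vol. 2, 2013.

[7] E. Hariri, "Optimal matrix completion," arXiv:2611.40571, 2026.

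[8] H. Yan *et al.*, "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894, 2026.

[9] S. Bhojanapalli and P. Jain, "Universal matrix completion," in *Proc. ICML*, 2014.

[10] M. Krivelevich, A. Lew, and P. Michaeli, "Rigidity of expanders and pseudorandom graphs," arXiv:2608.21058, 2026.

[11] Y. Li, Y. Sun, and Y. Chi, "Low-rank positive semidefinite matrix recovery from corrupted rank-one measurements," arXiv:1602.02737, 2016.

[12] A. Patel, A. Gaikwad, T. Huang, A. Frisk Kockum, and T. Abad, "Selective and efficient quantum state tomography for multi-qubit systems," arXiv:2503.20979, 2025.

[13] N. Alon and Y. Roichman, "Random Cayley graphs and expanders," *Random Struct. Algorithms*, vol. 5, 1994.

[14] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[15] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis* (Lecture Notes in Math. 1206). Springer, 1986.

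[16] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, vol. 44, 2016.

[17] Y. Lyubarskii and R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[18] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[19] J. A. Tropp, "On the linear independence of spikes and sines," *J. Fourier Anal. Appl.*, vol. 14, 2008.

[20] B. Farrell, "Limiting empirical singular value distribution of restrictions of discrete Fourier transform matrices," *J. Fourier Anal. Appl.*, vol. 17, 2011.

[21] D. V. Voiculescu, K. J. Dykema, and A. Nica, *Free Random Variables*. Amer. Math. Soc., 1992.

[22] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, 1989.
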